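\documentclass[twoside]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Counting unions in set families]
{A counting version of the approximate union-closed sets theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\F$ be a family of $N$ sets in which no element lies in more than
$\Delta\ge2$ sets. We prove that at most $(\phi^2+O(1/\log\Delta))N\Delta$ ordered
pairs of members have their union in $\F$, where $\phi=(1+\sqrt5)/2$.
Thus if a $c$-fraction of the pairs have their union in $\F$ and $cN\to\infty$,
then some element lies in a $((3-\sqrt5)/2-o(1))c$ fraction of the sets; the case
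$c\to1$ is a theorem of Chase and Lovett. The constant is best possible, and we
prove a stability theorem for the families that approach it.
For fixed $k\ge3$, the maximum number of $k$-tuples with union in $\F$ is
$(k+o(1))N^{k-1}\Delta$ when $\Delta\to\infty$ and $\Delta/N\to0$.
When $\Delta/N$ is fixed and $N\to\infty$, we use Ho's generalization of Boppana's
inequality to find this maximum up to a factor that tends to $1$ as $k\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}
Frankl's \emph{union-closed sets conjecture} asserts that if a finite family
$\F\ne\{\varnothing\}$ contains the union of any two of its members, then some element
lies in at least half of them. Gilmer \cite{gil} used entropy to obtain the first
constant fraction. It was soon raised to $\psi=(3-\sqrt5)/2=1/\phi^2$, where
$\phi=(1+\sqrt5)/2$ \cite{ahs,cl,peb,saw}, and it now stands at about $0.3829$
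\cite{cs,jia}. The early developments are surveyed in \cite{cam}.

Chase and Lovett \cite{cl} found that $\psi$ is the true answer to a more robust
question. Call $(A_1,\dots,A_k)\in\F^k$ \emph{closed} if $A_1\cup\dots\cup A_k\in\F$,
and call $\F$ \emph{$c$-approximate $k$-union closed} if it has at least $c|\F|^k$
closed $k$-tuples. How frequent an element must such a family have?
As $c\to1$, the answer for $k=2$ is $\psi$. Yuster \cite{yus} reduced the same
question for larger $k$ to the following inequality, which Ho \cite{ho} proved; its
case $k=2$ is due to Boppana \cite{bop}. Logarithms are natural, and
$h(x)=-x\log x-(1-x)\log(1-x)$.

\begin{proposition}[Ho]\label{prop:ho}
For $k>1$, let $\alpha_k$ be the positive root of $x(1+x)^{k-1}=1$.
Then $1/k<\alpha_k<1$, and $\alpha_kh(x^k)\ge x^{k-1}h(x)$ on $[0,1]$.
The only point of equality in $(0,1)$ is $1/(1+\alpha_k)$.
\end{proposition}

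\noindent Put $\psi_k=\alpha_k/(1+\alpha_k)$. By \cite{yus,ho}, for $\epsilon<1/2$ every
$(1-\epsilon)$-approximate $k$-union closed family $\F\ne\{\varnothing\}$ has an
element of frequency at least
\[
\psi_k-\bigl(k\epsilon+2\epsilon\log(1/\epsilon)/\log|\F|\bigr)^{1/(k-1)},
\]
and $\psi_k$ is optimal. This bound is empty for $c\le0.809$ when $k=2$, and for
$c\le0.966$ when $k=3$. The difficulty lies in the method, which bounds the entropy
of a random union: when $c$ is small, most of that entropy comes from tuples that are
not closed. We know of no earlier bound for small $c$.

Here we treat all $c$, including $c$ that tends to $0$ almost as fast as the trivial
value $1/|\F|$ for pairs. The \emph{degree} of an element is the number of members
containing it. For $N\ge\Delta\ge2$, let $f_k(N,\Delta)$ be the largest number of
closed $k$-tuples in a family of $N$ sets whose degrees are all at most $\Delta$.
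The ground set is unrestricted.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $N\ge\Delta\ge2$,
\[
f_2(N,\Delta)\le\Bigl(\phi^2+\frac C{\log\Delta}\Bigr)N\Delta .
\]
\end{theorem}

\noindent This bound is asymptotically attained throughout the sparse range, where we
can solve the problem for every $k$. For $k\ge3$ the constant is no longer an entropic
one.

\begin{theorem}\label{thm:sparse}
Fix an integer $k\ge2$. If $\Delta\to\infty$ and $\Delta/N\to0$, then
\[
f_k(N,\Delta)=
\begin{cases}
(\phi^2+o(1))\,N\Delta&\text{if }k=2,\\
(k+o(1))\,N^{k-1}\Delta&\text{if }k\ge3.
\end{cases}
\]
\end{theorem}

\noindent Taking $\Delta$ slightly below $\psi cN$ or $cN/k$ translates these theorems
into statements about frequencies.

\begin{corollary}
Fix $k\ge2$, and let $\F$ be $c$-approximate $k$-union closed, where $c|\F|\to\infty$.
If $k=2$, then some element lies in a $(\psi-o(1))c$ fraction of the members of $\F$.
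If $k\ge3$ and $c\to0$, then some element lies in a $(1/k-o(1))c$ fraction.
Neither constant can be increased.
\end{corollary}

In a family that nearly attains the bound of Theorem~\ref{thm:main}, being a closed pair
is essentially an equivalence relation.

\begin{theorem}\label{thm:stab}
For every $\epsilon>0$ there is $\gamma>0$ with the following property. Let $\F$ have
$N$ members, degrees at most $\Delta$, and at least $(\phi^2-\gamma)N\Delta$ closed
pairs, where $\Delta\ge1/\gamma$. Then $\F$ can be partitioned into blocks of size at
most $(\phi^2+\epsilon)\Delta$ so that, with at most $\epsilon N\Delta$ exceptions, a
pair is closed if and only if it lies within a block.

Moreover, if $N\to\infty$ and $\Delta/N\to\rho>0$, then
$f_2(N,\Delta)\sim\phi^2N\Delta$ if and only if $\psi/\rho$ is an integer.
\end{theorem}

Our last result covers the dense range for every $k$.

\begin{theorem}\label{thm:dense}
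Let $k\ge2$ be an integer, let $N\ge\Delta\ge2$, and put $\rho=\Delta/N$. Then
\[
1-(1-\rho)^k-\frac kN\le\frac{f_k(N,\Delta)}{N^k}
\le\frac{1-(1-\rho)^{k-1}}{1-\alpha_k}+O_k\Bigl(\frac1{\sqrt{\log N}}\Bigr).
\]
\end{theorem}

\noindent The main term on the right equals $1$ at $\rho=\psi_k$, which recovers the
threshold of Yuster and Ho. For every fixed $\rho$, as $N\to\infty$, the two bounds agree
up to the factor $1-\alpha_k$, and $\alpha_k\to0$ as $k\to\infty$.

We follow Gilmer in exposing one coordinate at a time, and we use the multivariate forms
of Proposition~\ref{prop:ho} that come from \cite{cl,yus}. In place of a comparison of
entropies, we prove a Kraft-type inequality that assigns a cost to each individual closed
pair. It forces a typical closed pair to overlap substantially in a suitable weighted
sense, while the degree condition limits the total overlap. A related count, of disjoint
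unions and without a degree condition, was carried out by Kane and Tao \cite{kt}.

\section{The proofs}
Let $\F\subseteq2^{[n]}$ have $N$ members and degrees at most $\Delta$. Write
$\Lambda=\log\Delta$, $A_i=\one[i\in A]$, and $\bar p=1-p$.
Deleting the empty set destroys at most $kN^{k-1}$ closed $k$-tuples, which is negligible
in Theorems \ref{thm:main}--\ref{thm:stab}. In their proofs, and in
Lemma~\ref{lem:kraft}, we therefore assume that $\varnothing\notin\F$.
We often use Bernoulli's inequality $p^\mu\le1-\mu\bar p$, valid for $p,\mu\in[0,1]$.

\subsection*{Weights and costs}
For $A\in\F$ and $i\ge\min A$, let $N_i(A)$ be the number of members of $\F$ that agree
with $A$ on $[i]$. For $0\le i<\min A$, set $N_i(A)=\Delta$. Define
\[
s_i(A)=\log\frac{N_{i-1}(A)}{N_i(A)}\ge0,\qquad s_A(S)=\sum_{i\in S}s_i(A).
\]
The weights telescope, and each $i$ lies in at most $\Delta$ members, so
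\begin{equation}\label{eq:budget}
s_A([n])=\Lambda\qquad\text{and}\qquad\sum_{B\in\F}s_A(B)\le\Delta\Lambda .
\end{equation}
Among the members that agree with $A$ on $[i-1]$, let $p_i(A)$ be the proportion that
contain $i$. For $i>\min A$, the number $e^{-s_i(A)}$ equals $p_i(A)$ if $i\in A$, and
$1-p_i(A)$ if $i\notin A$.

Let $0<\mu<1$ and $\lambda=1-\mu$. A \emph{correction} $\zeta$ consists of real numbers
$\zeta_{ab}(p,q)$, where $a,b\in\{0,1\}$ and $p,q\in[0,1]$. We call it
\emph{$\mu$-admissible} if the quantities
\[
\kappa_{00}=(\bar p\bar q)^\mu e^{-\zeta_{00}},\quad
\kappa_{10}=p^\mu\bar q\,e^{-\zeta_{10}},\quad
\kappa_{01}=\bar pq^\mu e^{-\zeta_{01}},\quad
\kappa_{11}=pq\,e^{-\zeta_{11}}
\]
satisfy $\kappa_{00}\le1$ and $\kappa_{10}+\kappa_{01}+\kappa_{11}\le1$ for all $p,q$.
For $A,B\in\F$ and $R\subseteq[n]$, put $j=\max(\min A,\min B)$ and define the
\emph{cost}
\begin{multline*}
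W_R(A,B)=2\mu\Lambda+\lambda\bigl(s_A(B\cup R)+s_B(A\cup R)\bigr)\\
+\sum_{i>j,\ i\notin R}\zeta_{A_iB_i}\bigl(p_i(A),p_i(B)\bigr).
\end{multline*}
Our main tool (Lemma~\ref{lem:kraft}) is that every $\mu$-admissible correction satisfies
\begin{equation}\label{eq:kraft}
\sum e^{-W_R(A,B)}\le\frac{4N}\mu,
\end{equation}
where the sum runs over the pairs $(A,B)\in\F^2$ such that
\begin{equation}\label{eq:range}
A\cup B\cup R\in\F\qquad\text{and}\qquad\min A\notin R\cup(B\setminus\{\min B\}).
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}}
Let $KN\Delta$ be the number of closed pairs, and let $\langle\cdot\rangle$ denote the
average over them. Put $\mu_0=1-\phi/2>1/6$. We allow any $\mu\in[1/6,\mu_0]$, since this
freedom is needed for Theorem~\ref{thm:stab}. Use the $\mu$-admissible correction
$\zeta_{ab}=d+\xi_{ab}$ and the absolute constant $\theta$ supplied by
Lemma~\ref{lem:gold}. Then $W_\varnothing=2\mu\Lambda+Z+D$, where
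\begin{align*}
Z&=\lambda\bigl(s_A(B)+s_B(A)\bigr)+\sum_{i>j}\xi_{A_iB_i}\bigl(p_i(A),p_i(B)\bigr),\\
D&=\sum_{i>j}d\bigl(p_i(A),p_i(B)\bigr).
\end{align*}
A closed pair with $\min A\le\min B$ satisfies \eqref{eq:range} for $R=\varnothing$.
Applying \eqref{eq:kraft} also with the roles of $A$ and $B$ exchanged, we find that
$e^{-W_\varnothing}$ sums to at most $8N/\mu\le48N$ over all closed pairs.
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log K+\Lambda\le\log48+2\mu\Lambda+\langle Z\rangle+\langle D\rangle .
\end{equation}

To bound $\langle Z\rangle$, let $A$ and $B$ be independent uniform members of $\F$.
Their traces on $[i-1]$ determine whether $i>j$, and given these traces, $A_i$ and $B_i$
are independent with means $p_i(A)$ and $p_i(B)$. The coordinates $i\le j$ contribute
nonnegative terms to $Z$. Applying Lemma~\ref{lem:gold} to each later coordinate in turn,
and using \eqref{eq:budget}, we obtain
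\[
\E e^{-Z/\theta}\le1\qquad\text{and}\qquad\E Z\le2\lambda\Lambda\Delta/N .
\]
Every real $z$ satisfies $\max(0,z-\theta)\le z-\theta+\theta e^{-z/\theta}$.
Hence $\E\max(0,Z-\theta)\le\E Z$. A pair is closed with probability $K\Delta/N$, so
$\langle Z\rangle\le\theta+2\lambda\Lambda/K$. With $C_0=\theta+\log48$, inequality
\eqref{eq:jensen} becomes
\begin{equation}\label{eq:master}
\log K+\Bigl(2\lambda-1-\frac{2\lambda}K\Bigr)\Lambda\le C_0+\langle D\rangle .
\end{equation}

Now take $\mu=\mu_0$. Then $2\lambda=\phi$, and $D=0$ by Lemma~\ref{lem:gold}, so
\[
\log K+\frac{K-\phi^2}{\phi K}\,\Lambda\le C_0 .
\]
If $K\ge\phi^2$, both terms on the left are nonnegative. The first gives $K\le e^{C_0}$,
and the second then gives $K-\phi^2\le\phi C_0e^{C_0}/\Lambda$. \qed

\subsection*{Proof of Theorem~\ref{thm:sparse}}
For $k=2$ only the lower bound remains. Lemma~\ref{lem:block} gives a family of
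$T=(\phi^2-o(1))\Delta$ sets with degrees at most $\Delta$ and $(1-o(1))T^2$ closed pairs.
Place $\lfloor N/T\rfloor$ copies on disjoint ground sets, and add new singletons until
there are $N$ sets.

For the lower bound when $k\ge3$, take the singletons $\{i\}$ with $i\le N-\Delta+1$ and
the intervals $[m]$ with $N-\Delta+1<m\le N$. All degrees are at most $\Delta$, and every
tuple that includes one of these intervals is closed. So for all $k\ge2$,
\begin{equation}\label{eq:chain}
f_k(N,\Delta)\ge N^k-(N-\Delta+1)^k,
\end{equation}
and this is $(k-o(1))N^{k-1}\Delta$ in our range.

We turn to the upper bound for $k\ge3$. Fix $0<\mu<1/4$, take the number $L$ and the
correction from Lemma~\ref{lem:oneside}, and put $\beta=\mu/(k+L)$. Say that $B$
\emph{touches} $A$ if $\min A\in B$ or $s_A(B)\ge\beta\Lambda$. By \eqref{eq:budget}, each
member is touched by at most $(1+1/\beta)\Delta$ members. We write tuples as
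$(A^1,\dots,A^k)$ and cover the closed ones by three classes. Implied constants may
depend on $k$ and $\mu$.

In the first class, every entry is touched by another entry. There is then a map
$g\colon[k]\to[k]$ without fixed points such that $A^{g(r)}$ touches $A^r$ for all $r$.
Either $r$, $g(r)$, $g(g(r))$ are distinct for some $r$, or $g$ is an involution, in which
case it has two disjoint $2$-cycles because $k\ge3$. In either case the entries can be
chosen in an order in which two of them have only $O(\Delta)$ possibilities.
The class therefore has $O(N^{k-2}\Delta^2)$ tuples.

In the second class, there are $r\ne t$ such that $A^r$ is touched by no other entry and
$s_{A^t}(\bigcup_{l\ne t}A^l)\le(1-4\mu)\Lambda$. Fix $r$, $t$ and the other $k-2$ entries,
and let $R$ be the union of those entries. The pair $(A,B)=(A^r,A^t)$ satisfies
\eqref{eq:range}. Its correction terms add up to at most $Ls_A(B)$, so
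\[
W_R(A,B)\le2\mu\Lambda+(k+L)\beta\Lambda+(1-4\mu)\Lambda=(1-\mu)\Lambda .
\]
By \eqref{eq:kraft} there are at most $4N\Delta^{1-\mu}/\mu$ such pairs, and the class has
$O(N^{k-1}\Delta^{1-\mu})$ tuples.

Every remaining closed tuple has an untouched entry, and each of its other $k-1$ entries
$A^t$ satisfies $\sum_{l\ne t}s_{A^t}(A^l)>(1-4\mu)\Lambda$. On the other hand,
\eqref{eq:budget} shows that $\sum_t\sum_{l\ne t}s_{A^t}(A^l)$ has total at most
$k(k-1)N^{k-1}\Delta\Lambda$ over all tuples. Altogether, the number of closed tuples is
at most
\[
\frac k{1-4\mu}\,N^{k-1}\Delta+O\bigl(N^{k-1}\Delta^{1-\mu}+N^{k-2}\Delta^2\bigr).
\]
Since $\mu$ can be arbitrarily small, the theorem follows. \qed

\subsection*{Proof of Theorem~\ref{thm:stab}}
It suffices to prove the first assertion for small $\epsilon$, with $O(\epsilon)$ in place
of $\epsilon$. Implied constants are absolute, and $\gamma$ is sufficiently small in terms
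of $\epsilon$. Put
\begin{gather*}
T=\phi^2\Delta,\qquad\ell=\bigl\lceil(1+\epsilon)\Lambda/h(\psi-\epsilon)\bigr\rceil,\\
S_A=\{i>\min A:|p_i(A)-\psi|\le\epsilon\}.
\end{gather*}
By Theorem~\ref{thm:main}, the number of closed pairs is $(1+O(\epsilon))NT$.

We apply \eqref{eq:master} with $\mu=\mu_0-\eta$. The function $d$ of
Lemma~\ref{lem:gold} is supported on a fixed compact subset of $(0,1)^2$. By the equality
case of Lemma~\ref{lem:multi}, we can therefore choose $\eta=\eta(\epsilon)>0$ so small that
$d(p,q)=0$ unless $p$ and $q$ are both within $\epsilon$ of $\psi$. For such $p$ and $q$,
the same lemma gives
\[
d(p,q)\le\eta\bigl(\bar qh(p)+\bar ph(q)\bigr)=(1+O(\epsilon))\,2\eta(1-\psi)h(\psi).
\]
Since $\phi(1-\psi)=1$, the coefficient of $\Lambda$ in \eqref{eq:master} is at least
$2\eta(1-\psi)-O(\gamma)$. It follows that
\begin{equation}\label{eq:share}
\bigl\langle|S_A\cap S_B|\bigr\rangle\ge(1-O(\epsilon))\ell .
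\end{equation}

Each $i$ satisfies $\sum_Bp_i(B)\le\Delta$, so it lies in at most
$\Delta/(\psi-\epsilon)=(1+O(\epsilon))T$ of the sets $S_B$. Also $|S_A|=O(\Lambda)$ for
every $A$, because $s_i(A)$ is bounded away from $0$ for $i\in S_A$. For uniform $A$, the
sum $\sum_{i\in S_A}\bigl(h(p_i(A))-s_i(A)\bigr)$ is a sum of bounded martingale
differences, so its second moment is $O(\E|S_A|)=O(\Lambda)$. This sum exceeds
$\epsilon\Lambda$ whenever $|S_A|>\ell$. By Chebyshev's inequality, at most $\epsilon N$
members have $|S_A|>\ell$.

Replace each of these oversized sets $S_A$ by the empty set. This lowers
$\sum_{A,B}|S_A\cap S_B|$ by $O(\epsilon NT\ell)$, so \eqref{eq:share} persists.
Then enlarge every $S_A$ to size exactly $\ell$, using new points that belong to no other
$S_B$. Put $\tau_{AB}=|S_A\cap S_B|/\ell\in[0,1]$. The sum of $\tau_{AB}$ over all pairs is
at most $(1+O(\epsilon))NT$, and its sum over the closed pairs is at least
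$(1-O(\epsilon))NT$. Hence
\begin{equation}\label{eq:close}
\sum_{A,B\in\F}\bigl|\tau_{AB}-\one[A\cup B\in\F]\bigr|=O(\epsilon NT).
\end{equation}

We form the blocks by Broder's min-hash device \cite{bro}. Order all the points uniformly
at random, and group the members $A$ according to the first point of $S_A$. Every block has
size at most $(1+O(\epsilon))T$. Two members share a block with probability
$J=|S_A\cap S_B|/|S_A\cup S_B|=\tau_{AB}/(2-\tau_{AB})$. Since $J\le\tau_{AB}$ and
$1-J\le2(1-\tau_{AB})$, the expected number of exceptional pairs is $O(\epsilon NT)$ by
\eqref{eq:close}. This proves the first assertion.

Now let $\Delta/N\to\rho>0$. If $f_2(N,\Delta)\sim NT$, then an extremal family has a
partition whose block sizes are at most $(1+o(1))T$ and have sum of squares $(1+o(1))NT$.
All but $o(N)$ members must then lie in blocks of size $(1+o(1))T$, so
$\psi/\rho=\lim N/T$ is an integer. Conversely, if it is an integer, take $\psi/\rho$
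disjoint copies of the family in Lemma~\ref{lem:block}, each of size $(1-o(1))T$, together
with $o(N)$ singletons. \qed

\subsection*{Proof of Theorem~\ref{thm:dense}}
The lower bound follows from \eqref{eq:chain}. For the upper bound, let $A^1,\dots,A^k$ be
independent uniform members of $\F$, and let $c$ be the probability of the event
$\mathcal C$ that they form a closed tuple. Condition on their traces on $[i-1]$.
The bits $A^1_i,\dots,A^k_i$ are then independent, and Lemma~\ref{lem:k} assigns to them
random variables that we denote by $\sigma_{t,i}$, $u_i$, $v_i$ and $\xi_i$. Put
$V=\sum_iv_i$, $M=\sum_i\xi_i$, and
\[
Y=\sum_{t=1}^k\ \sum_{i\in\bigcup_{l\ne t}A^l}\sigma_{t,i}\ge0 .
\]
The numbers $\sigma_{t,i}$ depend only on $A^t$ and satisfy $\sum_i\sigma_{t,i}=\log N$.
Thus $\sum_iu_i=k\log N-Y$ and $\E Y\le k\bigl(1-(1-\rho)^{k-1}\bigr)\log N$.
Lemma~\ref{lem:k} and the orthogonality of martingale differences give
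\begin{equation}\label{eq:V}
V\ge\frac{k\log N-Y}{k\alpha_k}+M,\qquad\E M^2=O_k(\log N).
\end{equation}

The number $N^{-k}e^V$ is the product over $i$ of the probability of the $k$ observed bits,
given the earlier traces and the $i$th bit of the union. It therefore sums to at most $1$
over the tuples with any prescribed union. So $\E[e^V\one_{\mathcal C}]\le N$, and Jensen's
inequality yields $\E[V\one_{\mathcal C}]\le c\log(N/c)\le c\log N+1$.
Multiplying \eqref{eq:V} by $\one_{\mathcal C}$ and taking expectations, we get
\[
c\log N+1\ge\frac{c-\bigl(1-(1-\rho)^{k-1}\bigr)}{\alpha_k}\log N
-O_k\bigl(\sqrt{\log N}\bigr),
\]
which rearranges to the stated bound. \qed

\section{Lemmas}
\begin{lemma}\label{lem:kraft}
Let $0<\mu<1$, let $\zeta$ be $\mu$-admissible, and let $R\subseteq[n]$.
Then the sum of $e^{-W_R(A,B)}$ over the pairs satisfying \eqref{eq:range} is at most
$4N/\mu$.
\end{lemma}

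\begin{proof}
Using $2\mu\Lambda=\mu\sum_i(s_i(A)+s_i(B))$, write $e^{-W_R(A,B)}=\prod_i\omega_i$, where
$\omega_i$ collects the terms from coordinate $i$. In $-\log\omega_i$, the weight $s_i(A)$
has coefficient $1$ if $i\in B\cup R$ and coefficient $\mu$ otherwise, and symmetrically
for $s_i(B)$. Let $U=A\cup B\cup R$. Rename the two sets $X$ and $Y$ so that
$m=\min X\le j=\min Y$, with $X=A$ in case of a tie. Then $\omega_i=1$ for $i<m$, and
$\omega_m\le1$. If $m\notin R$, then $m=\min(U\setminus R)$ is determined by $U$.

Let $\nu_i$ be the number of members with least element $i$. Such a member has
$e^{-s_i}=\nu_i/\Delta$, and the degree condition gives
\begin{equation}\label{eq:nu}
\sum_{U\in\F}\sum_{i\in U}\frac{\nu_i}\Delta\le\sum_i\nu_i=N .
\end{equation}
We also use Kraft's principle: if the nonnegative weights on the edges leaving each vertex
of a finite rooted tree sum to at most $1$, then so do the products of the weights along
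the paths from the root to the leaves.

\emph{Coordinates after $j$.} Let $i>j$, and fix $U$ and the traces of $A$ and $B$ on
$[i-1]$. If $i\in R$, the possible values of $(A_i,B_i)$ have weights $\omega_i$ taken from
a product of two Bernoulli distributions. If $i\notin U$, the only possible value is
$(0,0)$, with weight $\kappa_{00}$. If $i\in U\setminus R$, the possible values have weights
among $\kappa_{10}$, $\kappa_{01}$, $\kappa_{11}$. In each case the weights sum to at most
$1$. It thus suffices to bound the sum of $\omega_m\cdots\omega_j$ over all choices of $U$,
$j$ and the traces on $[j]$.

\emph{Coordinates between $m$ and $j$.} Let $m<i<j$, so that $i\notin Y$. If $i\in R$, then
$\omega_i=e^{-s_i(X)}$, which sums to at most $1$ over the values of $X_i$. If $i\notin R$,
then $X_i=U_i$ is forced and $\omega_i\le1$; for $i\in U\setminus R$ we have
$\omega_i=p_i(X)^\mu$.

\emph{Pairs with $j\in X\cup R$.} Here \eqref{eq:range} forces $X=A$ and $m\notin R$, so $U$
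determines $m$. Also $\omega_j=e^{-s_j(X)}\nu_j/\Delta$. For fixed $U$ and $j\in U$, the sum
of $\omega_m\cdots\omega_j$ over the traces is therefore at most $\nu_j/\Delta$; this
includes the case $j=m$. By \eqref{eq:nu}, these pairs contribute at most $N$.

\emph{Pairs with $j\notin X\cup R$.} Now $j>m$, and since $j\in Y$ we have
$\omega_j\le1-p_j(X)$. Fix $U$, $m$, and which of $A$ and $B$ is $X$, but let $j$ vary.
At a coordinate $i\in U\setminus R$ with $m<i\le j$ there are two options. Either $i<j$ and
$i\in X$, or $i=j$ and $i\notin X$. Give the first option the weight $\omega_i$, and make
the second a leaf with weight $\mu\omega_i$. These weights sum to at most
$p_i(X)^\mu+\mu(1-p_i(X))\le1$. Hence $\omega_{m+1}\cdots\omega_j$ sums to at most $1/\mu$
over $j$ and the traces.

Among these pairs, those with $m\notin R$ contribute at most $2N/\mu$, because $U$
determines $m$. Those with $m\in R$ have $X=B$ and $\omega_m=\nu_m/\Delta$, so they
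contribute at most $N/\mu$ by \eqref{eq:nu}. The total is at most $N+3N/\mu\le4N/\mu$.
\end{proof}

The passage from one variable to several in the next lemma is due to Chase and Lovett
\cite{cl} for $k=2$ and to Yuster \cite{yus} in general. We give a short proof that also
yields the equality case.

\begin{lemma}\label{lem:multi}
For an integer $k\ge2$ and $x_1,\dots,x_k\in[0,1]$, we have
\[
k\alpha_k\,h(x_1\cdots x_k)\ge\sum_th(x_t)\prod_{l\ne t}x_l .
\]
In $(0,1)^k$, equality holds only when every $x_t$ equals $1-\psi_k$.
\end{lemma}

\begin{proof}
The function $G(y)=e^yh(e^{-y})$ has derivative
$-e^y\log(1-e^{-y})=\sum_{r\ge1}e^{-(r-1)y}/r$, so it is strictly concave on $(0,\infty)$.
Proposition~\ref{prop:ho} says that $G(y)\le\alpha_kG(ky)$. Write $x_t=e^{-y_t}\in(0,1)$,
and let $y$ be the mean of the $y_t$. Then $\sum_tG(y_t)\le kG(y)\le k\alpha_kG(ky)$, with
equality throughout only when every $x_t$ is $1/(1+\alpha_k)=1-\psi_k$.
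Multiply by $x_1\cdots x_k$, and extend to the boundary by continuity.
\end{proof}

\begin{lemma}\label{lem:gold}
Let $1/6\le\mu\le\mu_0=1-\phi/2$, $\lambda=1-\mu$, and $\delta=6^{-6}$. Define
\[
d(p,q)=\max\bigl\{0,\ \lambda\bigl(\bar qh(p)+\bar ph(q)\bigr)-h(\bar p\bar q)\bigr\}
\quad\text{on }[\delta,1-\delta]^2,
\]
and $d=0$ elsewhere. Given $p,q\in[0,1]$, let $a,b$ be independent bits with means $p,q$.
Let $e^{-s}$ and $e^{-t}$ be the probabilities of their observed values, and put
$w=bs+at$. There are an absolute constant $\theta>0$ and numbers $\xi_{ab}(p,q)$ such that
$d+\xi$ is $\mu$-admissible and
\[
\E\xi_{ab}=0,\qquad\E e^{-(\lambda w+\xi_{ab})/\theta}\le1 .
\]
If $\mu=\mu_0$, then $d$ vanishes identically.
\end{lemma}

\begin{proof}
The last assertion is Lemma~\ref{lem:multi} with $k=2$, since $\alpha_2=1/\phi$.
Put $w'=\min(w,1)$. We shall construct $\xi$ with mean $0$ so that $d+\xi$ is admissible and
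\begin{equation}\label{eq:var}
|\xi|\le C_1,\qquad\E\xi^2\le C_1\E w'
\end{equation}
for an absolute constant $C_1$. This suffices. Indeed, take $\theta=4(C_1+1)$. Since
$e^{-z}\le1-z+z^2$ for $|z|\le1$, and $\lambda\ge1/2$, we get
\[
\E e^{-(\lambda w+\xi)/\theta}\le\E e^{-(\lambda w'+\xi)/\theta}
\le1-\frac{\lambda\,\E w'}\theta+\frac{2(1+C_1)\,\E w'}{\theta^2}\le1 .
\]
The construction has three cases. Note that $\delta^\mu\le1/6\le\mu$.

\emph{Case 1: $p,q\in[\delta,1-\delta]$.} Let $\kappa^*_{ab}$ be the conditional probability
of $(a,b)$ given $\max(a,b)$, and put $\zeta^*=-\log\kappa^*-\mu(s+t)-\lambda w$.
The correction $\zeta^*$ produces $\kappa=\kappa^*$, so every $\zeta\ge\zeta^*$ satisfies
the admissibility conditions at $(p,q)$. We have
$\E[-\log\kappa^*]=h(p)+h(q)-h(\bar p\bar q)$ and $\E w=qh(p)+ph(q)$, whence
\[
\E\zeta^*=\lambda\bigl(\bar qh(p)+\bar ph(q)\bigr)-h(\bar p\bar q)\le d .
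\]
Take $\xi=\zeta^*-\E\zeta^*$, so that $d+\xi\ge\zeta^*$. On this compact square $\xi$ is
bounded and $\E w'$ is bounded away from $0$, which gives \eqref{eq:var}.

\emph{Case 2: $\min(p,q)<\delta$.} By symmetry suppose $p<\delta$, and take $\xi=0$. Then
$\kappa_{00}\le1$, $\kappa_{10}\le\mu\bar q$, and
$\kappa_{01}+\kappa_{11}\le q^\mu\le1-\mu\bar q$.

\emph{Case 3: all other $(p,q)$.} By symmetry suppose $\bar p<\delta$. Take
\[
\xi_{01}=\bar q\log(1/\mu),\qquad\xi_{00}=-q\log(1/\mu),\qquad\xi_{10}=\xi_{11}=0 .
\]
Then $\E\xi=0$ and $\kappa_{00}\le\delta^\mu\mu^{-q}\le1$. Convexity gives
$\mu^{\bar q}\le q+\mu\bar q$, so
\[
\kappa_{10}+\kappa_{01}+\kappa_{11}\le(1-\mu\bar p)\bar q+\bar p(q+\mu\bar q)+pq=1 .
\]
Finally $|\xi|\le\log6$ and $\E\xi^2\le\bar pq\log^26$, while $\E w'\ge\bar pq$ because
$w\ge\log(1/\delta)>1$ when $(a,b)=(0,1)$. So \eqref{eq:var} holds.
\end{proof}

The next lemma is the example of Chase and Lovett \cite{cl}, thinned out to a prescribed
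size.

\begin{lemma}\label{lem:block}
As $T\to\infty$, there are families of $T$ sets with degrees at most $(\psi+o(1))T$, in
which all but $o(T^2)$ pairs have their union in a subfamily of size $o(T)$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$ and let $n=\lfloor\log T/h(\psi+\epsilon)\rfloor$. The subfamily
consists of all subsets of $[n]$ of size at least $(1-\psi)n$; there are at most
$e^{nh(\psi)}=o(T)$ of them. Complete it to $T$ sets by a uniformly random selection from
the sets of size $\lfloor(\psi+2\epsilon)n\rfloor$, of which there are more than $T$.
Since $(1-\psi)^2=\psi$, two random sets of that size have their union in the subfamily with
probability $1-o(1)$. By Markov's inequality, the assertion about pairs holds with
probability $1-o(1)$. Each of the $n=O(\log T)$ degrees has variance at most $T$, so by
Chebyshev's inequality they are all at most $(\psi+3\epsilon)T$ with probability $1-o(1)$.
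Now let $\epsilon$ tend to $0$ slowly.
\end{proof}

\begin{lemma}\label{lem:oneside}
For $0<\mu<1$ there is $L>0$ such that the following correction is $\mu$-admissible:
$\zeta_{01}(p,q)=L\log(1/\bar p)$ for $p<1$, and all other values are $0$.
\end{lemma}

\begin{proof}
Choose $L$ with $(1-\mu^{1/\mu})^L\le\mu$. Clearly $\kappa_{00}\le1$, and
\[
\kappa_{10}+\kappa_{01}+\kappa_{11}\le p^\mu\bar q+\bar p^{\,1+L}(1-\mu\bar q)+pq .
\]
The right side is affine in $q$, and at $q=1$ it is at most $\bar p+p=1$. At $q=0$ it equals
$p^\mu+(1-\mu)\bar p^{\,1+L}$, which is at most $1$ if $p^\mu\le\mu$. If $p^\mu>\mu$, then
$\bar p^{\,L}\le\mu$, and the expression is at most $p^\mu+\mu\bar p\le1$.
\end{proof}

\begin{lemma}\label{lem:k}
Let $a_1,\dots,a_k$ be independent bits with means $p_1,\dots,p_k$, where $k\ge2$.
Let $e^{-\sigma_t}$ and $e^{-v}$ be the probabilities of the observed values of $a_t$ and of
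$\max_la_l$, and put $u=\sum_t\sigma_t\prod_{l\ne t}(1-a_l)$. Then there is a function $\xi$
of the bits such that
\[
v\ge\frac u{k\alpha_k}+\xi,\qquad\E\xi=0,\qquad\E\xi^2=O_k\Bigl(\sum_th(p_t)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/(k\alpha_k)<1$, $\pi=1-\prod_t\bar p_t$, and $r=\min(\pi,1-\pi)$.
Lemma~\ref{lem:multi} says that $\E v\ge\lambda\,\E u$. The difference $g=v-u$ equals $0$ if
all bits vanish, $\log(p_t/\pi)$ if only $a_t$ is $1$, and $\log(1/\pi)$ otherwise.

Let $m\in\{1,2\}$, and recall that $x\log^m(1/x)\le1-x$ on $(0,1]$. It follows that
$p_t\log^m(\pi/p_t)\le\min(\pi,\bar p_t)$. The event that only $a_t$ is $1$ has probability
$p_t\prod_{l\ne t}\bar p_l$, so it contributes at most $r$ to $\E|g|^m$. The event that at
least two bits are $1$ has probability at most $\min(\pi,k^2\pi^2)$, so it contributes at
most $k^2r$. Thus $\E|g|^m\le2k^2r$.

Let $H=2k^2/(1-\lambda)$ and
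\[
g'=\lambda g+(1-\lambda)\min(v,H)\le v-\lambda u .
\]
If $r\ge e^{-H}$, then $v\le H$ and $\E g'=\E v-\lambda\,\E u\ge0$. If $r<e^{-H}$, then
$\E\min(v,H)\ge Hr$, and again $\E g'\ge-2k^2r+(1-\lambda)Hr=0$. Moreover
\[
\E g'^2\le2\,\E g^2+2H\,\E v\le4k^2r+2Hh(\pi),
\]
and $r\le h(\pi)\le\sum_th(p_t)$. So $\xi=g'-\E g'$ has the required properties.
\end{proof}

\section{Remarks}
For fixed $\rho=\Delta/N<\psi$ with $\psi/\rho$ not an integer, we have not found the
asymptotic value of $f_2(N,\Delta)$, but Theorem~\ref{thm:main} is within five percent of it.
To see this, put $a=\rho/\psi$ and write $1=Ma+r$, with $M$ a positive integer and
$0<r<a$. On disjoint ground sets, take $M$ families from Lemma~\ref{lem:block} of size about
$aN$, and one of size about $rN$; call the ground set of the last one $\Omega$. Adjoin
$\Omega$ to about $\psi(a-r)N$ members of the first family, and include each set of its small
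subfamily both with and without $\Omega$. The degrees are at most $(\rho+o(1))N$, and up to
$o(1)$ the proportion of closed pairs is at least
\[
Ma^2+r^2+2\psi r(a-r)=a-(1-2\psi)\,r(a-r)\ge0.959\,a .
\]
The last step holds because $r(a-r)/a$ is at most $3-2\sqrt2$ when $M=1$, and at most $1/8$
when $M\ge2$. The upper bound from Theorem~\ref{thm:main} is $a+o(1)$.

The empty set together with $N-1$ singletons has maximum degree $1$ and $3N-2$ closed pairs,
so the bound $\phi^2N\Delta$ does not hold for all families without an error term. We do not
know whether it holds for all families of nonempty sets.

For union-closed families, Theorem~\ref{thm:main} gives an element of frequency $\psi-o(1)$,
and so it does not improve the known constants in Frankl's conjecture. That conjecture says
that a union-closed family other than $\{\varnothing\}$ has at most $2N\Delta$ closed pairs.
Theorem~\ref{thm:sparse} shows that for general families the constant $2$ must be replaced by
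$\phi^2$, even when the closed pairs form a vanishing proportion of all pairs.

\end{document}
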